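# Sharp Convergence Rates of a Nonmonotone Adaptive Trust Region Method with a Rayleigh Quotient Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a trust region radius equal to a multiplier times the gradient norm divided by the model curvature along the previous step. We ask what this quotient achieves when the multiplier is capped at $\mu$ and the subproblems are solved exactly. For strongly convex self-concordant functions with condition number $\kappa$, and quadratic models with a small enough relative Hessian error, the iteration bound is logarithmic in $\kappa$ for every cap. On quadratics with such errors and a fixed multiplier, the worst case for relative accuracy $\varepsilon$ is $\Theta(\ln\kappa\,\ln(1/\varepsilon))$. The closely related Cauchy and secant radii can need $\Omega(\kappa^{2/3}\ln(1/\varepsilon))$ and $\Omega(\kappa^{1/2}\ln(1/\varepsilon))$ iterations. For conic models under Dennis–Moré conditions, convergence to a nondegenerate minimizer is R-superlinear whenever $\mu\ge1$, and this threshold is sharp. At $\mu=1$ the constraint can remain active forever while the error decays like $(\sigma/\sigma')^{k^2+O(k)}$, where $\sigma<\sigma'$ are eigenvalues of the Hessian.

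## 1. Introduction

We are concerned with the problem

$$\min_{x\in R^n} f(x),\tag{1}$$

where $f$ is smooth. A trust region method [1] minimizes a model of $f$, with gradient $g_k=\nabla f(x_k)$ and symmetric matrix $B_k$, over a ball of radius $\Delta_k$. Many adaptive methods compute the radius from a formula

$$\Delta_k=\mu_k\frac{\|g_k\|}{\rho_k},\tag{2}$$

where $\rho_k$ estimates a curvature and the multiplier $\mu_k$ is controlled by the ratio test.

Fan and Yuan [2] took $\rho_k$ constant. Zhang et al. [3] used $\|B_k^{-1}\|^{-1}$, after modifying $B_k$ to be positive definite. This puts the Newton step inside the first region but requires the smallest eigenvalue. Two cheaper choices are the Cauchy radius, which belongs to the family of Shi and Guo [4], and the secant radius of Li [5]:

$$\rho_k^C=\frac{g_k^TB_kg_k}{\|g_k\|^2},\qquad \rho_k^S=\frac{\|g_k-g_{k-1}\|}{\|s_{k-1}\|}.\tag{3}$$

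Here $s_{k-1}=x_k-x_{k-1}$. Cui [6] combined the conic model of Davidon [7] and the nonmonotone rule of Yu and Pu [8] with the Rayleigh quotient

$$\rho_k=\frac{s_{k-1}^TB_ks_{k-1}}{\|s_{k-1}\|^2}.\tag{4}$$

A related rule appears in [9]. Under the secant equation, $1/\rho_k$ is a Barzilai–Borwein step length [10].

The analysis in [6] uses only the boundedness of (4). Moreover, near a solution an accurate model drives $\mu_k$ to infinity, which hides the formula altogether. So we ask: *does the quotient (4) do any work of its own, and is it better than its neighbours in (3)?* To isolate its effect, we allow a cap $\mu_k\le\mu$.

Existing theory suggests that a cap is costly. Arguments based on Cauchy decrease give $O(\kappa\ln(1/\varepsilon))$ iterations on strongly convex problems, however accurate the model is; see [11] for a recent version. Rieussec and Bastin [12] obtain superlinear convergence by showing that the constraint becomes inactive. For the capped Fan–Yuan rule, they prove that inactivity requires the cap to exceed a constant of the solution, so that no cap serves for all minimizers. Richtárik and Li [13] analyze exact ball minimization with radii based on subgradients or objective gaps.

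We show that the radius (4) behaves differently in three respects.

First, its complexity on strongly convex self-concordant functions is logarithmic in $\kappa$ for every cap, provided that the model is quadratic and has a small relative error (Theorem 8). The bound is sharp on quadratics (Theorem 17), and it fails for both radii in (3) (Theorem 18).

Second, under Dennis–Moré conditions, the single cap $\mu=1$ gives R-superlinear convergence at every nondegenerate minimizer (Theorem 12). The constraint need not become inactive. With Lipschitz Hessians and accurate matrices, we determine the rate in that case (Theorem 13).

Last, with exact Hessians and no cap, the method of [6] minimizes a strictly convex quadratic in $\sqrt{2\ln\kappa/\ln c_1}+O(1)$ iterations, where $c_1$ is the expansion factor. This is sharp up to the additive constant (Theorems 9 and 17).

The mechanism is that a boundary step either reduces the slope of $f$ or reduces the curvature (4), and the curvature can fall only by a factor of order $\kappa$. For quadratics this quantifies the monotonicity of gradient norms along ball minimization steps [13]. Turning a bounded total change into a rate by the arithmetic–geometric mean inequality is familiar from quasi-Newton theory [14]. Our claims concern the radius rule: damped Newton methods already have bounds free of $\kappa$ on self-concordant functions [15, 16].

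Section 2 states the algorithm. Sections 3 and 4 contain the global and local analyses. Section 5 gives the lower bounds, and Section 6 concludes.

## 2. Algorithm Description

Write $f_k=f(x_k)$ and $\|s\|_B=(s^TBs)^{1/2}$. The trial step is a global solution of

$$\min\ \varphi_k(s)=\frac{g_k^Ts}{1-\alpha_k^Ts}+\frac12\frac{s^TB_ks}{(1-\alpha_k^Ts)^2}\quad\text{s.t. }1-\alpha_k^Ts>0,\ \|s\|\le\Delta_k .\tag{5}$$

Put $\mathrm{Pred}_k=-\varphi_k(s_k)$ and

$$r_k=\frac{M_k-f(x_k+s_k)}{\mathrm{Pred}_k},\qquad M_k=\max\Big\{f_k,\sum_{i=0}^{\min\{k,m-1\}}w_{ki}f_{k-i}\Big\},$$

where $w_{ki}\ge w>0$ and $\sum_iw_{ki}=1$. Let $\hat r_k$ be a convex combination of the accepted ratios $r_{k-i}$, $0\le i\le\min\{k,q\}$.

**Algorithm 1.**

*Step 0.* Choose $x_0$, $\rho_0>0$, $\mu_0>0$, a cap $\mu\in[\mu_0,\infty]$, $0<\eta_0<\eta_1<1$, $0<c_0<1<c_1$, and integers $m\ge1$, $q\ge0$. Set $k=0$.

*Step 1.* If $g_k=0$, stop. Choose $B_k$ and $\alpha_k$. If $k\ge1$, compute $\rho_k$ by (4).

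*Step 2.* Solve (5) with the radius (2).

*Step 3.* If $r_k<\eta_0$, set $\mu_k:=c_0\mu_k$ and return to Step 2.

*Step 4.* Set $x_{k+1}=x_k+s_k$. Let $\mu_{k+1}=\min\{c_1\mu_k,\mu\}$ if $\hat r_k\ge\eta_1$, and $\mu_{k+1}=\mu_k$ otherwise. Increase $k$ and return to Step 1.

*Remark 2.* The method of [6], with exact subproblem solutions, is the case $\mu=\infty$, $\rho_0=1$. A nonpositive quotient (4) is shifted there to a positive value; this does not occur at the iterations analyzed below. Multiplying $f$, $B_k$ and $\rho_0$ by one positive constant leaves the iterates unchanged, so all our examples can be normalized to $\rho_0=1$. Unless a trial is mentioned, $s_k$, $\mu_k$ and $\Delta_k$ denote the accepted values.

If $\alpha_k=0$ and $B_k\succ0$, the solution of (5) is characterized by

$$(B_k+\lambda_kI)s_k=-g_k,\qquad\lambda_k\ge0,\qquad\lambda_k(\Delta_k-\|s_k\|)=0,\tag{6}$$

and therefore

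$$\mathrm{Pred}_k=\tfrac12s_k^TB_ks_k+\lambda_k\|s_k\|^2.\tag{7}$$

## 3. Convergence Analysis

Let $H(x)=\nabla^2f(x)$, $H_k=H(x_k)$, $\Phi_k=f_k-\min f$, and

$$\nu=\min\{1,\mu\},\qquad\delta_*=\tfrac1{10}\min\{1-\eta_1,\sqrt\mu\}.$$

**Assumption 3.** (i) $f\in C^3$, and there are $0<a\le b$ and $S\ge0$, with $a\le\rho_0$, such that for all $x$ and $h$,

$$aI\preceq H(x)\preceq bI,\qquad|D^3f(x)[h,h,h]|\le2S\|h\|_{H(x)}^3 .$$

(ii) For some $\delta\in(0,\delta_*]$ and all $k$, $\alpha_k=0$ and $(1-\delta)H_k\preceq B_k\preceq(1+\delta)H_k$.

Put $\kappa=b/a$. In this section, constants depend only on $\delta$, $w$ and the parameters $\mu_0,\mu,\eta_0,\eta_1,c_0,c_1,m,q$. We use two standard facts. If $S\|s\|_{H(x)}\le\delta$, then [15, Theorem 5.1.7]

$$(1-\delta)^2H(x)\preceq H(x+s)\preceq(1-\delta)^{-2}H(x).\tag{8}$$

If $d=\|\nabla f(x)\|_{H(x)^{-1}}$ satisfies $Sd\le0.68$, then $f(x)-\min f\le d^2$ [16, Section 9.6.3].

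Call a trial step $s$ at iteration $k$ *short* if $S\|s\|_{H_k}\le\delta$. On a quadratic we take $S=0$, so every step is short.

**Lemma 4.** *Under Assumption 3, a short trial step $s_k$ is accepted with $r_k\ge\eta_1$, and*

$$|f_k-f_{k+1}-\mathrm{Pred}_k|\le4\delta\,\mathrm{Pred}_k,\qquad\tfrac12B_k\preceq B_{k+1}\preceq2B_k.\tag{9}$$

*Moreover, $g_{k+1}=-\lambda_ks_k+E_ks_k$ for a symmetric $E_k$ with $-4\delta B_k\preceq E_k\preceq4\delta B_k$. If $\lambda_k=0$, then $\Phi_{k+1}\le\frac34\Phi_k$.*

*Proof.* Since $\delta\le1/10$, (8) gives

$$(1-4\delta)B_k\preceq H(x_k+ts_k)\preceq(1+4\delta)B_k\qquad(0\le t\le1).\tag{10}$$

Taylor's formula and (7) give the first part of (9). As $M_k\ge f_k$, we get $r_k\ge1-4\delta\ge\eta_1$. The second part of (9) follows from (10) at $t=1$. For $E_k$ take $\int_0^1H(x_k+ts_k)\,dt-B_k$ and use (6).

If $\lambda_k=0$, then $d=\|B_ks_k\|_{H_k^{-1}}$ satisfies $Sd\le(1+\delta)\delta$ and $d^2\le(1+\delta)s_k^TB_ks_k\le2.2\,\mathrm{Pred}_k$. Hence $f_k-f_{k+1}\ge0.6\,\mathrm{Pred}_k\ge\Phi_k/4$. ∎

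In particular, the loop in Steps 2 and 3 is finite.

**Lemma 5.** *Under Assumption 3, if some trial step at iteration $k$ is not short, then*

$$\Phi_k\ge\frac{\delta^2}{4S^2},\qquad\mathrm{Pred}_k\ge\frac{c_0\delta^2}{3S^2}.$$

*Proof.* Let $s$ be such a step, and shorten it to $\bar s$ with $S\|\bar s\|_{H_k}=\delta$. By (6), $-g_k^T\bar s\ge\bar s^TB_k\bar s$. The bound (10) holds along $\bar s$, so

$$f_k-f(x_k+\bar s)\ge0.3\,\bar s^TB_k\bar s\ge\delta^2/(4S^2).$$

By (7), every trial that is not short predicts a reduction of at least $\delta^2/(3S^2)$. The accepted step is such a trial or immediately follows one, say $s$. In the latter case $c_0s$ is feasible, and $\varphi_k(c_0s)\le c_0\varphi_k(s)$ by convexity. ∎

The first estimate in the next lemma is a version of [6, Lemma 9].

**Lemma 6.** *Under Assumption 3, $\Phi_k\le\Phi_0$ for all $k$, and*

$$\sum_k\mathrm{Pred}_k\le\frac{m\Phi_0}{w\eta_0},\qquad\mu_k\ge\underline\mu:=\min\Big\{\mu_0,\frac{c_0(1-\eta_0)}{3\kappa}\Big\}.$$

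*Proof.* Let $F_k=\max\{f_{k-i}:0\le i\le\min\{k,m-1\}\}$, with $f_j=\min f$ after termination. Put $d_k=\eta_0\mathrm{Pred}_k$. Then $f_{k+1}\le F_k-d_k$, so $F_k$ is nonincreasing. For $k<j<k+m$, the mean in $M_j$ gives $f_{k+1}$ a weight of at least $w$. Induction on $j$ yields $f_{j+1}\le F_k-wd_k$. Thus $F_{k+m}\le F_k-wd_k$, and summation proves the first estimate.

If a trial radius satisfies $\Delta\le(1-\eta_0)\|g_k\|/(2b)$, the Cauchy step gives $\mathrm{Pred}\ge\frac12\|g_k\|\Delta$. Then $f_k-f(x_k+s)\ge\mathrm{Pred}-\frac12b\Delta^2\ge\eta_0\mathrm{Pred}$, and the trial is accepted. Since $\rho_k\ge0.9a$, a rejection requires a multiplier above $(1-\eta_0)/(3\kappa)$. ∎

We now come to the main estimate. Define the curvature and the slope along the step, and the fraction of that slope which the model uses up:

$$R_k=\frac{s_k^TB_ks_k}{\|s_k\|^2},\qquad G_k=-\frac{g_k^Ts_k}{\|s_k\|}=(R_k+\lambda_k)\|s_k\|,\qquad t_k=\frac{R_k}{R_k+\lambda_k}.$$

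**Lemma 7.** *Let Assumption 3 hold. If $s_k$ is short, $\lambda_{k+1}>0$ and $\mu_{k+1}\ge\nu$, then*

$$t_{k+1}\ge\frac\nu2\,\frac{R_{k+1}}{R_k},\qquad G_{k+1}\le\Big(1-\frac{t_k}5\Big)G_k .\tag{11}$$

*Proof.* We have $\|s_{k+1}\|=\Delta_{k+1}$. By (2), (4) and (9),

$$R_{k+1}+\lambda_{k+1}=\frac{G_{k+1}}{\Delta_{k+1}}\le\frac{\|g_{k+1}\|}{\Delta_{k+1}}=\frac{\rho_{k+1}}{\mu_{k+1}}\le\frac{2R_k}\nu .$$

This proves the first inequality and shows that $R_{k+1}\le2R_k/\nu$. By Lemma 4,

$$\begin{aligned}G_{k+1}&\le\lambda_k\|s_k\|+4\delta\,\|s_k\|_{B_k}\frac{\|s_{k+1}\|_{B_k}}{\|s_{k+1}\|}\\&\le\lambda_k\|s_k\|+4\delta\sqrt{2R_kR_{k+1}}\,\|s_k\|\le\Big(1-t_k+\frac{8\delta}{\sqrt\nu}t_k\Big)G_k .\end{aligned}$$

Finally, $8\delta/\sqrt\nu\le4/5$. ∎

**Theorem 8.** *Let Assumption 3 hold, with any cap $\mu\in[\mu_0,\infty]$. There is a constant $C$ such that, for $0<\varepsilon<1$, Algorithm 1 has stopped or satisfies $\Phi_k\le\varepsilon\Phi_0$ whenever*

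$$k\ge C\ln(2\kappa)\Big(1+S^2\Phi_0+\ln\frac1\varepsilon\Big).\tag{12}$$

*The first $k$ iterations contain $O(k+\ln(2\kappa))$ rejected trials.*

*Proof.* Let $N=\lceil(40/\nu)\ln(2\kappa)\rceil$. Suppose first that the steps $j=k,\dots,k+N+1$ are short and have $\lambda_j>0$ and $\mu_j\ge\nu$. All $R_j$ lie in $[0.9a,1.1b]$. By (11) and the arithmetic–geometric mean inequality,

$$\sum_{j=k+1}^{k+N}t_j\ge\frac{N\nu}2\Big(\frac{R_{k+N}}{R_k}\Big)^{1/N}\ge\frac{N\nu}2(2\kappa)^{-1/N}\ge10\ln(2\kappa).$$

Hence $G_{k+N+1}\le(2\kappa)^{-2}G_k$. By (6), $G_j\le\|g_j\|\le2\kappa G_j$, so $\|g_{k+N+1}\|\le\|g_k\|/(2\kappa)$. Since $2a\Phi_j\le\|g_j\|^2\le2b\Phi_j$, we obtain

$$\Phi_{k+N+1}\le\Phi_k/4.\tag{13}$$

Now split the iterations into consecutive blocks of length

$$L=q+\lceil\log_{c_1}\max\{1,\nu/\underline\mu\}\rceil+N+2=O(\ln(2\kappa)).$$

Consider a block in which every trial is short. There is no rejection, $f_k$ decreases, and $\hat r_k\ge\eta_1$ after the first $q$ iterations. So $\mu_k\ge\nu$ during the last $N+2$ iterations. Either one of these has $\lambda_k=0$, or (13) applies. In both cases the block multiplies $\Phi$ by at most $3/4$.

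A block that starts with $\Phi\ge\delta^2/(4S^2)$ contributes at least $c_0\delta^2/(23S^2)$ to $\sum\mathrm{Pred}_k$. This follows from Lemma 5 if some trial is not short, and from the preceding paragraph and (9) otherwise. By Lemma 6, there are $O(S^2\Phi_0)$ such blocks.

Once $\Phi_k<\delta^2/(4S^2)$, Lemmas 4 and 5 show that all later trials are short. A further $\lceil\log_{4/3}(1/\varepsilon)\rceil$ blocks then suffice, which proves (12). If the first $k$ iterations contain $J$ rejections, then $\underline\mu\le\mu_0c_1^kc_0^J$, which proves the last claim. ∎

With an exact model, the same idea gives a bound without unspecified constants.

**Theorem 9.** *Let $f$ be a quadratic whose Hessian $A\succ0$ has condition number $\kappa$, and let $B_k=A$ and $\alpha_k=0$. If $N\ge1$ and $g_{N+1}\ne0$, then*

$$\Big(\frac{\|g_{N+1}\|}{\|g_1\|}\Big)^{1/N}+\Big(\frac{\mu_1\cdots\mu_N}{\kappa}\Big)^{1/N}\le1.\tag{14}$$

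*In particular, if $\mu=\infty$, the algorithm stops within $\sqrt{2\ln\kappa/\ln c_1}+O(1)$ iterations. If $\mu_0=\mu=1$, then $\|g_{N+1}\|\le(\ln\kappa/N)^N\|g_1\|$.*

*Proof.* Every ratio is at least $1$, so $\mu_k=\min\{c_1^k\mu_0,\mu\}$. Here $g_{k+1}=-\lambda_ks_k$ and $\rho_{k+1}=R_k$. Thus $\lambda_k>0$ and $\|s_k\|=\mu_k\|g_k\|/\rho_k$ for $k\le N$. The inequality $G_k\le\|g_k\|$ becomes

$$\frac{\|g_{k+1}\|}{\|g_k\|}+\mu_k\frac{\rho_{k+1}}{\rho_k}\le1 .$$

Average over $k=1,\dots,N$, apply the arithmetic–geometric mean inequality to each term, and use $\rho_{N+1}/\rho_1\ge1/\kappa$. This gives (14). For $\mu=\infty$, it forces $\mu_0^Nc_1^{N(N+1)/2}<\kappa$. For $\mu_0=\mu=1$, use $1-\kappa^{-1/N}\le(\ln\kappa)/N$. ∎

## 4. Superlinear Convergence

We return to conic models and drop global convexity. Constants may now depend on the problem and on the sequence. The notation $X\asymp Y$ means $cY\le X\le CY$ with positive constants $c$ and $C$.

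**Assumption 10.** The cap $\mu$ is finite. Algorithm 1 generates an infinite sequence converging to a stationary point $x^*$, near which $f\in C^2$, and $H=\nabla^2f(x^*)\succ0$. The sequences $\{B_k\}$ and $\{\alpha_k\}$ are bounded. Uniformly over the trial steps $s$ of iteration $k$, as $k\to\infty$,

$$\|(B_k-H)s\|=o(\|s\|),\qquad s_{k-1}^T(B_k-H)s_{k-1}=o(\|s_{k-1}\|^2).\tag{15}$$

The first condition is that of Dennis and Moré [17]. The second follows from the secant equation, and both hold if $B_k\to H$. Nothing is assumed about the activity of the constraint. Write

$$\gamma_k=\|g_k\|\asymp\|x_k-x^*\|,\qquad u_k=\frac{\gamma_{k+1}}{\gamma_k},\qquad R(v)=\frac{v^THv}{\|v\|^2},$$

and let $\kappa_*$ be the condition number of $H$.

**Lemma 11.** *Under Assumption 10, for all large $k$ the first trial is accepted and $\mu_k=\mu$. There are bounded $\lambda_k\ge0$ with $\lambda_k(\Delta_k-\|s_k\|)=0$ such that $\|s_k\|\asymp\gamma_k$ and*

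$$\begin{gathered}g_k+(H+\lambda_kI)s_k=o(\gamma_k),\qquad g_{k+1}+\lambda_ks_k=o(\gamma_k),\\ \rho_{k+1}=R(s_k)+o(1).\end{gathered}\tag{16}$$

*If $\nabla^2f$ is Lipschitz near $x^*$ and $B_k-H=O(\gamma_k)$, the three errors are $O(\gamma_k^2)$, $O(\gamma_k^2)$ and $O(\gamma_k)$.*

*Proof.* By (15), $\rho_k=R(s_{k-1})+o(1)$, so all trial radii are $O(\gamma_k)$. For large $k$, the constraint $1-\alpha_k^Ts>0$ is therefore redundant, and on the ball

$$\varphi_k(s)=g_k^Ts+\tfrac12s^TB_ks+O(\gamma_k\|s\|^2),\qquad\nabla\varphi_k(s)=g_k+B_ks+O(\gamma_k\|s\|).$$

A trial step satisfies $\nabla\varphi_k(s)+\lambda s=0$ with a complementary multiplier $\lambda\ge0$. Hence $g_k+(H+\lambda I)s=o(\|s\|)$. Both $-\varphi_k(s)$ and $f_k-f(x_k+s)$ then equal $\frac12s^THs+\lambda\|s\|^2+o(\|s\|^2)$. So eventually every ratio is at least $\eta_1$, and $\mu_k$ reaches the cap.

If $\lambda_k>0$, then $\|s_k\|=\mu\gamma_k/\rho_k$. Taking the inner product of the stationarity relation with $s_k$ gives

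$$R(s_k)+\lambda_k\le\rho_k/\mu+o(1).\tag{17}$$

Thus $\lambda_k$ is bounded and $\|s_k\|\asymp\gamma_k$. The remaining assertions follow by expanding $g_{k+1}$ about $x_k$. ∎

**Theorem 12.** *Under Assumption 10,*

$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\max\{1-\mu,0\}.\tag{18}$$

*If $\mu>1$, then also $\|x_{k+N}-x^*\|=o(\|x_k-x^*\|)$ for $N=\lfloor\ln\kappa_*/\ln\mu\rfloor+1$.*

*Proof.* Put $v_k=\rho_{k+1}/\rho_k$, which is bounded. If $\lambda_k=0$, then $u_k=o(1)$. If $\lambda_k>0$, then $u_k=\mu\lambda_k/\rho_k+o(1)$, and (17) gives

$$u_k+\mu v_k\le1+o(1).\tag{19}$$

Fix $\theta\in(0,1)$ with $\theta\le\mu$. The weighted arithmetic–geometric mean inequality gives $(u_k/(1-\theta))^{1-\theta}v_k^\theta\le u_k+\theta v_k$. So in both cases

$$u_kv_k^{\theta/(1-\theta)}\le1-\theta+o(1).$$

The products of the $v_k$ telescope and are bounded away from zero. Hence $\limsup\gamma_k^{1/k}\le1-\theta$, which proves (18).

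Let $\mu>1$. If $\lambda_j>0$ for $k\le j<k+N$, then (19) gives $1/\kappa_*\le\mu^{-N}+o(1)$. This is impossible for large $k$. So one of these steps has $u_j=o(1)$, while the other $u_j$ are bounded. ∎

For accurate matrices and $\mu\le1$, the rate can be identified.

**Theorem 13.** *Let Assumption 10 hold with $\mu\le1$. Suppose that $\nabla^2f$ is Lipschitz near $x^*$ and $B_k-H=O(\gamma_k)$. Then either $\gamma_{k+2}=O(\gamma_k^{5/4})$, or the trust region constraint is active for all large $k$ and the following holds.*

*(i) If $\mu<1$, then $\gamma_{k+1}/\gamma_k\to1-\mu$.*

*(ii) If $\mu=1$, there are eigenvalues $\sigma<\sigma'$ of $H$ such that*

$$\frac{\gamma_{k+1}}{\gamma_k}\asymp\Big(\frac\sigma{\sigma'}\Big)^{2k},\qquad\|x_k-x^*\|=\Big(\frac\sigma{\sigma'}\Big)^{k^2+O(k)}.\tag{20}$$

*Proof.* We show that the gradient directions follow a shifted inverse iteration. For a unit vector $p$ and bounded $\lambda\ge0$, define

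$$\psi(p,\lambda)=\|(H+\lambda I)^{-1}p\|^{-1},\qquad P_\lambda p=\psi(p,\lambda)(H+\lambda I)^{-1}p,$$

and let $V(p)=\|Hp-R(p)p\|^2$. In an eigenbasis, $R(p)$ and $V(p)$ are the mean and variance of the eigenvalues $\sigma_i$ under the weights $p_i^2$. We have

$$\begin{gathered}\partial_\lambda\psi\ge1,\qquad R(p)+\lambda-\psi(p,\lambda)\asymp V(p),\\ V(P_\lambda p)\ge cV(p),\qquad R(P_\lambda p)\le R(p)-cV(p).\end{gathered}\tag{21}$$

The first relation is Jensen's inequality for the second and third moments of $(\sigma_i+\lambda)^{-1}$. The second follows by expanding the strictly convex function $\sigma\mapsto(\sigma+\lambda)^{-2}$ to second order about $R(p)$. The third follows from $V(p)=\sum_{i<j}(\sigma_i-\sigma_j)^2p_i^2p_j^2$, because $P_\lambda$ shrinks no coordinate by more than the factor $\kappa_*$. The fourth follows from the second and from $R(P_\lambda p)+\lambda=\psi\,p^TP_\lambda p\le\psi$.

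Since $\psi(p,0)\le R(p)$, the equation $\psi(p,\Lambda)=R(p)/\mu$ has a unique root $\Lambda(p)\ge0$, which is bounded. By (21),

$$\Lambda(p)-(\mu^{-1}-1)R(p)\asymp V(p).\tag{22}$$

Put $p_k=g_k/\gamma_k$, and call $k$ *regular* if $\lambda_k\ge\gamma_k^{1/4}$. If $k$ is not regular, Lemma 11 gives $\gamma_{k+1}=O(\gamma_k^{5/4})$. If $k$ is large and regular, it gives $u_k\asymp\lambda_k$ and

$$p_{k+1}=P_{\lambda_k}p_k+O(\gamma_k^{3/4}),\qquad\rho_{k+1}=R(p_{k+1})+O(\gamma_k^{3/4}).\tag{23}$$

Also $\psi(p_{k+1},\lambda_{k+1})=\gamma_{k+1}/\|s_{k+1}\|+O(\gamma_{k+1})$. Here $\gamma_{k+1}/\|s_{k+1}\|\ge\rho_{k+1}/\mu$, with equality if $\lambda_{k+1}>0$. As $\partial_\lambda\psi\ge1$, it follows that

$$\lambda_{k+1}=\Lambda(p_{k+1})+O(\gamma_k^{3/4}).\tag{24}$$

We claim that if $k$ is large and $k-1$, $k$ are regular, then $k+1$ is regular. For $\mu<1$ this is immediate from (22) and (24). Let $\mu=1$. Regularity of $k-1$ gives $\gamma_k\ge c\gamma_{k-1}^{5/4}$, so $\gamma_{k-1}^{3/4}=O(\gamma_k^{3/5})=o(\lambda_k)$. Hence (22) and (24) give

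$$\lambda_k\asymp V(p_k).\tag{25}$$

By (21)–(24), $\lambda_{k+1}\ge c\lambda_k$. On the other hand, $\gamma_{k+1}=O(\lambda_k\gamma_k)=o(\lambda_k^4)$. This proves the claim.

Consequently, either all large indices are regular, or one of any two consecutive large indices is not. The latter case gives $\gamma_{k+2}=O(\gamma_k^{5/4})$. Assume the former, in which the constraint is eventually active. By (21) and (23),

$$R(p_{k+1})\le R(p_k)-cV(p_k)+O(\gamma_k^{3/4}).$$

The errors are summable by Theorem 12. So $\sum V(p_k)<\infty$, and $R(p_k)$ converges to an eigenvalue $\sigma$. Then $\rho_k\to\sigma$ and $\lambda_k\to(\mu^{-1}-1)\sigma$, whence $u_k\to1-\mu$. This proves (i).

Let $\mu=1$. Then $u_k\to0$, and $\sum\lambda_k<\infty$ by (25). For an eigenvalue $\tau\ne\sigma$, let $y_k(\tau)$ be the ratio of the norms of the projections of $p_k$ on the eigenspaces of $\tau$ and $\sigma$. Then $y_k(\tau)\to0$ and $V(p_k)\asymp\sum_\tau y_k(\tau)^2$. By (23),

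$$y_{k+1}(\tau)=\frac{\sigma+\lambda_k}{\tau+\lambda_k}\,y_k(\tau)+O(\gamma_k^{3/4}).$$

The product $\Pi_k(\tau)$ of the coefficients up to index $k-1$ satisfies $\Pi_k(\tau)\asymp(\sigma/\tau)^k$. Divide the recurrence by $\Pi_{k+1}(\tau)$ and sum from $k$ to infinity. Since $u_k\to0$, the tail is bounded by a multiple of its first term, and

$$y_k(\tau)=\ell(\tau)\Pi_k(\tau)+O(\gamma_k^{3/4}),\qquad\ell(\tau)\ge0 .$$

Necessarily $\ell(\tau)=0$ for $\tau<\sigma$. If all $\ell(\tau)$ vanished, (25) would give $\lambda_k=O(\gamma_k^{3/2})$, contrary to regularity. Let $\sigma'$ be the least $\tau$ with $\ell(\tau)>0$. Then $u_k\asymp\lambda_k\asymp(\sigma/\sigma')^{2k}$, and multiplication gives (20). ∎

*Remark 14.* Both (i) and (ii) occur. Take a strictly convex quadratic with $B_k=H$, $\alpha_k=0$, $\mu_0=\mu$ and $\rho_0=R(g_0)$. If $\mu<1$ and $g_0$ is an eigenvector, then $g_{k+1}=(1-\mu)g_k$. So (18) is attained, and the threshold $\mu=1$ cannot be lowered. If $\mu=1$ and $g_0$ is not an eigenvector, then (23) and (24) hold without errors, and $\lambda_{k+1}\ge c\lambda_k>0$ for all $k$. Hence $\gamma_k\ge\gamma_0e^{-Ck^2}$, which excludes the first alternative. The convergence is then Q-superlinear although no Newton step is ever taken.

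## 5. Worst-Case Comparisons

We compare the radii on explicit examples rather than by numerical experiments. Throughout, $f(x)=\frac12x^TAx$, $\alpha_k=0$ and $0<\delta\le\delta_*$. Call $B$ *admissible* if $(1-\delta)A\preceq B\preceq(1+\delta)A$.

The ratio estimate in Lemma 4 does not depend on how the radius is chosen. So with admissible matrices every trial is accepted, $f_k$ decreases, and $\mu_k=\min\{c_1^k\mu_0,\mu\}$. Constants in this section do not depend on $\kappa$ or $\varepsilon$.

**Lemma 15.** *If $s\ne0$, $\lambda\ge0$ and $\|A(x+s)+\lambda s\|_{A^{-1}}\le\delta\|s\|_A$, then some admissible $B$ satisfies $(B+\lambda I)s=-Ax$.*

*Proof.* Let $z=A(x+s)+\lambda s$. A multiple of a reflection gives a symmetric $Q$ with $\|Q\|\le\delta$ and $QA^{1/2}s=-A^{-1/2}z$. Take $B=A+A^{1/2}QA^{1/2}$. ∎

For $N\ge1$, put $\bar\mu_j=\max\{1,\mu_j\}$ and define $v,A$ in dimension $N+1$ by

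$$v_N=1,\qquad v_j=\frac{v_{j+1}}{8\bar\mu_j},\qquad A=\mathrm{diag}\Big(\frac{4^{N-j}}{v_j}\Big)_{j=0}^N.\tag{26}$$

The eigenvalues decrease from $K=\prod_{j<N}32\bar\mu_j$ to $1$, and $\|v\|_A^2\le2$.

**Lemma 16.** *For (26), let $x_0=v$, $\rho_0\ge K$ and $B_k=A$. Then $\Delta_k\le v_{k+1}/4$ for $k<N$, and $\|x_k-v\|\le v_k/2$ for $k\le N$. In particular, $f_N\ge f_0/8$.*

*Proof.* We use induction, carrying along the bounds $0<x_{k,j}\le v_j$. For $k=0$, we have $\|g_0\|\le2Kv_0$, so $\Delta_0\le v_1/4$.

For $1\le k<N$, the gradient $g_k$ is parallel to $s_{k-1}$, so $\Delta_k=\mu_k\|g_k\|^3/(g_k^TAg_k)$. Let $\bar g$ be the part of $g_k$ in the coordinates $j\le k$. Since $g_{k,k}\ge4^{N-k}/2$ and $0<g_{k,j}\le4^{N-j}$, we have $\|g_k\|^2\le\frac{19}{15}\|\bar g\|^2$. The Cauchy–Schwarz inequality gives $\|\bar g\|^3\le(\bar g^TA\bar g)\|A^{-1}\bar g\|$. Therefore

$$\Delta_k\le\mu_k\big(\tfrac{19}{15}\big)^{3/2}\Big(\sum_{j\le k}v_j^2\Big)^{1/2}\le2\mu_kv_k\le\frac{v_{k+1}}4 .$$

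For all $k<N$ we have $\|x_k\|\ge1/2>\Delta_k$. Hence $\lambda_k>0$ and $x_{k+1}=\lambda_k(A+\lambda_kI)^{-1}x_k$, which preserves the coordinate bounds. Also $\|x_{k+1}-v\|\le v_k/2+v_{k+1}/4\le v_{k+1}/2$. Finally, $x_{N,N}\ge1/2$ gives $f_N\ge1/8\ge f_0/8$. ∎

**Theorem 17.** *Let $\kappa$ be sufficiently large and $0<\varepsilon<1/8$. In each case below there are a quadratic of dimension $O(\ln\kappa)$ and condition number at most $\kappa$, and starting data $x_0,\rho_0$, with the stated property.*

*(i) If $\mu=\infty$ and $B_k=A$, reaching $f_k\le\varepsilon f_0$ takes at least $\sqrt{2\ln\kappa/\ln c_1}-O(1)$ iterations.*

*(ii) If $\mu_0=\mu<\infty$, there are admissible matrices for which it takes $\Omega(\ln\kappa\,\ln(1/\varepsilon))$ iterations.*

*Proof.* For (i), apply Lemma 16 with the largest $N$ such that $K\le\kappa$, noting that $\ln K=\frac12N^2\ln c_1+O(N)$.

For (ii), take the largest $N$ with $K\le\kappa^{1/5}$, so that $N\asymp\ln\kappa$. Append to (26) a coordinate with unit vector $e_*$ and eigenvalue $\kappa$. Let $e_N$ be the unit vector of coordinate $N$. Start from $x_0=v$, $\rho_0=\kappa$. We construct $N+2$ steps that reproduce this state up to scaling.

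Use $B_k=A$ for $k<N-1$, and

$$B_{N-1}=A+\delta\sqrt\kappa\,(e_Ne_*^T+e_*e_N^T).$$

Since $e_*^Ts_{N-2}=0$, the radius $\Delta_{N-1}$ is the same as in Lemma 16. So $e_N^Tx_{N-1}$ and $e_N^Tx_N$ are at least $1/2$, and $\lambda:=\lambda_{N-1}\le\rho_{N-1}/\mu\le K/\mu$. For $s=s_{N-1}$, the two coupled rows of (6) give

$$e_*^Ts=-\frac{\delta\sqrt\kappa}{\kappa+\lambda}\,e_N^Ts,\qquad|e_N^Ts|\ge\frac1{2(1+\lambda)}.$$

Hence $\|g_N\|\ge\kappa|e_*^Ts|\ge c\sqrt\kappa/K$ and $s^TAs\le2K\|s\|^2$. For every admissible $B_N$, it follows that $\Delta_N\ge c\sqrt\kappa/K^2\ge c\kappa^{1/10}$.

Put $\theta=\delta/8$ and prescribe

$$x_{N+1}=\theta^2v+\theta e_*/\sqrt\kappa,\qquad x_{N+2}=\theta^2v .$$

We have $\|x_N\|_A\le\sqrt2$ and $\|x_{N+1}\|_A\le\delta/4$, so $1/4\le\|s_N\|\le\|s_N\|_A\le2$. Lemma 15 with $\lambda=0$ supplies a matrix $B_N$ that realizes this step, which is interior for large $\kappa$.

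Next, $\rho_{N+1}\le71$ for every admissible $B_{N+1}$, and $\|g_{N+1}\|\ge\theta\sqrt\kappa$. Thus $\Delta_{N+1}>\theta/\sqrt\kappa=\|s_{N+1}\|$. Since $\|x_{N+2}\|_A\le\delta\theta=\delta\|s_{N+1}\|_A$, Lemma 15 also supplies $B_{N+1}$.

With $B_{N+2}=A$ we get $\rho_{N+2}=\kappa$, and the construction repeats. Thus $f_{j(N+2)}=\theta^{4j}f_0$ for all $j$. Together with $f_N\ge f_0/8$ and monotonicity, this proves (ii). ∎

On a quadratic with $B_k=A$, the Cauchy radius coincides with (2), (4) for $k\ge1$. Any fixed positive model error separates the two.

**Theorem 18.** *Fix $\mu_0=\mu<\infty$ and $\delta\in(0,\delta_*]$. Let $A=\mathrm{diag}(1,\kappa)$ with $\kappa$ sufficiently large, and let $0<\varepsilon\le1/2$.*

*(i) If (4) is replaced by $\rho_k^C$, there are $x_0$, $\rho_0\in[1,\kappa]$ and one constant admissible matrix for which reaching $f_k\le\varepsilon f_0$ takes $\Omega(\kappa^{2/3}\ln(1/\varepsilon))$ iterations.*

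*(ii) If (4) is replaced by $\rho_k^S$, there are $x_0$, $\rho_0\in[1,\kappa]$ and two alternating admissible matrices for which it takes $\Omega(\kappa^{1/2}\ln(1/\varepsilon))$ iterations.*

*Proof.* (i) For $0<z<1$, put

$$B=\begin{pmatrix}1&\delta\sqrt\kappa\\\delta\sqrt\kappa&\kappa\end{pmatrix},\quad x_0=\begin{pmatrix}1\\z/\sqrt\kappa\end{pmatrix},\quad\lambda=\frac{\delta(z^{-1}-z)}{1-\kappa^{-1}},\quad h=\frac1{1+\lambda+\delta z}.$$

Direct calculation gives $h(B+\lambda I)x_0=Ax_0$. So $-hx_0$ is the step for the radius $h\|x_0\|$. This is the Cauchy radius exactly when

$$F(z):=h\sqrt{1+z^2/\kappa}\;\frac{1+2\delta\kappa z+\kappa^2z^2}{(1+\kappa z^2)^{3/2}}=\mu .$$

For each fixed $\tau>0$, $F(\tau\kappa^{-2/3})\to\tau^3/\delta$ as $\kappa\to\infty$. By continuity there is a root $z\asymp\kappa^{-2/3}$, and then $h\asymp\kappa^{-2/3}$. With $\rho_0=\rho_0^C$, homogeneity gives $x_k=(1-h)^kx_0$.

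(ii) Along boundary steps the secant radius satisfies

$$\Delta_{k+1}=\mu\Delta_k\frac{\|g_{k+1}\|}{\|g_{k+1}-g_k\|}.\tag{27}$$

Let $\Psi(T)=\mu^2\sqrt{1+T^2}/T^2$, and choose $0<T_1<T_2$ with $\Psi(T_1)>1>\Psi(T_2)$. Put $\tau=2T_2/(\delta\nu)$. Take $x_0=(1,0)$ and $\rho_0=\mu\sqrt\kappa/\tau$, so that $\Delta_0=\tau/\sqrt\kappa$.

For $T\in[T_1,T_2]$, define $x_1=(\xi_1,T/\kappa)$ and $x_2=(\xi_2,0)$, with $1=\xi_0>\xi_1>\xi_2$, by (27) and $\|x_{k+1}-x_k\|=\Delta_k$. As $\kappa\to\infty$, uniformly in $T$, we have $g_1\to(1,T)$ and $g_2\to(1,0)$. Therefore

$$\frac{\Delta_1}{\Delta_0}\to\frac{\mu\sqrt{1+T^2}}T>\mu,\qquad\frac{\Delta_2}{\xi_2\Delta_0}\to\Psi(T).$$

By continuity, some $T$ gives $(x_2,\Delta_2)=\xi_2(x_0,\Delta_0)$, and $\xi_2=1-O(\kappa^{-1/2})$.

It remains to realize the two steps. For $k=0,1$, take $\lambda_k=\xi_{k+1}/(\xi_k-\xi_{k+1})=O(\sqrt\kappa)$. The vector $Ax_{k+1}+\lambda_ks_k$ has first entry $0$, and its second entry has modulus at most $2T_2$. Its $A^{-1}$-norm is thus at most

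$$2T_2/\sqrt\kappa=\delta\nu\Delta_0\le\delta\|s_k\|_A .$$

Lemma 15 gives $B_0$ and $B_1$. Alternating them yields $x_{2j}=\xi_2^jx_0$. ∎

Table 1 collects the results. Its first row follows by starting on the eigenvector of the smallest eigenvalue, where $x_{k+1}=(1-\mu/\kappa)x_k$ for $B_k=A$ and $\kappa>\mu$.

**Table 1:** Worst-case iterations on quadratics, for fixed $\mu_0=\mu<\infty$, fixed $\delta\in(0,\delta_*]$, large $\kappa$ and $\varepsilon<1/8$.

| Curvature $\rho_k$ | Iterations to reach $f_k\le\varepsilon f_0$ |
|---|---|
| Constant, $\lVert A\rVert$ | $\Omega(\kappa\ln(1/\varepsilon))$ |
| Cauchy, $\rho_k^C$ | $\Omega(\kappa^{2/3}\ln(1/\varepsilon))$ |
| Secant, $\rho_k^S$ | $\Omega(\kappa^{1/2}\ln(1/\varepsilon))$ |
| Rayleigh quotient (4) | $\Theta(\ln\kappa\,\ln(1/\varepsilon))$ |

In both examples of Theorem 18, the model error leaves a tiny component along the direction of large curvature. That component inflates $g_k^TB_kg_k$ or $\|g_k-g_{k-1}\|$ by a power of $\kappa$, while it changes $s_{k-1}^TB_ks_{k-1}$ only by a bounded factor.

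## 6. Conclusions

The Rayleigh quotient in the radius of [6] adapts the trust region without help from a growing multiplier. Under Assumption 3 it gives a logarithmic dependence on the condition number, which the Cauchy and secant radii do not. Under Assumption 10 it gives R-superlinear convergence for every cap $\mu\ge1$, even when the constraint never becomes inactive.

All our results assume exact subproblem solutions, and the global bound is proved only for quadratic models. We have not determined whether the restriction $\delta=O(\sqrt\mu)$ is necessary, whether the term $S^2\Phi_0\ln\kappa$ in (12) is sharp, or whether the exponents in Theorem 18 can be increased.
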